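# The complexity of optimal allocation with costly inspection under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates a good without money and can inspect the agents' reports at a cost. The agents' types are discrete and are drawn independently from one of finitely many priors. The principal maximizes her worst-case payoff subject to Bayesian incentive compatibility under each prior. Bayrak, Güler and Pınar showed that a cut-off mechanism is optimal when one prior is first-order dominated by all the others. We ask what happens at second order, and find that the two second-order dominance relations give opposite answers. If some prior is least in the increasing convex order, a cut-off mechanism is still optimal. Under the usual (increasing concave) order the problem is #P-hard with two priors, when the numbers of agents and types are part of the input. This applies both to the optimal value and to deciding whether the highest reporter receives the good. Consequently Border's theorem has no efficiently recognizable analogue for two priors, unless the polynomial hierarchy collapses. On the positive side, we solve the problem exactly in time polynomial in the input length and the number of distinct likelihood ratios. We also give a fully polynomial approximation scheme with exact incentive compatibility, which is deterministic for a fixed number of priors and randomized in general.

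**Keywords:** optimal allocation; costly inspection; ambiguity; stochastic dominance; submodular functions; computational complexity

## 1. Introduction

The aim of this paper is to find out whether optimal allocation with costly inspection remains tractable when the principal is unsure of the prior. The underlying model is due to Ben-Porath, Dekel and Lipman [6]. Think of a research council with one grant and several applicants. Every applicant wants the grant and knows how much he would achieve with it. The council cannot sell the grant, but it can pay a referee to check a claim. If the applicants' values are independent draws from a known distribution, the best rule uses a single cut-off: the good goes to the highest report if that report is above the cut-off, and is allocated by lottery otherwise. For discrete types, Vohra [23] and Bayrak, Güler and Pınar [4] derive this rule by linear programming. Border's theorem [9] replaces the exponentially many type profiles by a polymatroid, over which the greedy algorithm optimizes.

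Bayrak et al. [4] go on to let the distribution be any member of a finite set. They prove that a cut-off remains optimal if one member is first-order stochastically dominated by all the others. For the general case they use a linear program with variables for every profile. They exhibit a two-prior instance whose optimum is not monotone, and propose an approximate algorithm for two priors. A constant approximation ratio and an algorithm for more priors are left open.

We ask what happens one step beyond their theorem. Does second-order dominance suffice for a simple solution? If it does not, is there a Border theorem for two priors that would at least remove the exponential linear program? Section 3 answers both questions.

- A prior that is least in the *increasing convex* order is a worst case, and its cut-off mechanism is optimal (Theorem 1).
- Under the *increasing concave* order, two priors and a unit inspection cost make the problem #P-hard, with the numbers of agents and types part of the input (Theorem 2). Even deciding whether the highest reporter wins at a given profile is #P-hard. The optimal mechanism runs a likelihood-ratio test on the other reports, and the critical value of the test is the answer to a counting problem.
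- Under standard complexity assumptions, there is no Border theorem for two priors, and the order of the exponent in the running time of the explicit linear program cannot be improved (Corollaries 1 and 2).

Section 4 shows what can be recovered. With one polymatroid for each value of the likelihood ratio we obtain an exact algorithm, which is efficient when there are few such values (Theorem 3). For every finite set of priors, a fraction $1-\varepsilon$ of the optimal value is attained by an exactly incentive compatible randomized mechanism with expected running time polynomial in the input length and $1/\varepsilon$ (Theorem 4). This settles the two algorithmic questions left open in [4]. It also delimits the hardness, which concerns exact optimality only.

Later work on this model [5,11] gives closed-form robust mechanisms for ambiguity sets defined by supports and means. Finite sets of priors in auctions are treated in [2,19] by programs that list the type profiles. The closest negative result is that of Gopalan, Nisan and Roughgarden [16], who rule out Border-type theorems for public projects, matchings and other feasibility constraints. We use their notion of such a theorem, but keep the single good and the identical agents of Border's own setting. Hardness of exact design is also known for multi-item auctions [12,20] and for persuasion with non-identical actions [13]. Two ideas in our reduction have precedents. Daskalakis, Deckelbaum and Tzamos [12] read a rank off the point where a greedy solution stops. Bhattacharyya et al. [8] encode products of integers in probabilities to show that the total variation distance between product distributions is hard to compute. The algorithms of Section 4 adapt established tools: polymatroid descriptions of interim allocations [1,23], coarsening of likelihood ratios [15], and sampling and multiplicative weights in mechanism design [7,10]. We know of no earlier hardness result or approximation scheme for the problem of [4].

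## 2. Model

There are $n\ge2$ agents and one good. An agent's type, an element of $T=\{1,\dots,m\}$, is the value the principal obtains by giving him the good. An inspection costs $K>0$ and reveals the type, and an agent caught lying does not receive the good. Each agent maximizes his probability of receiving it. Types are independent draws from a mass function $f$ in a finite set $\mathcal P$, with $f_i>0$ for all $i$. We write $F$ for the distribution function of $f$ and $\mu_f$ for its mean. A profile $t\in T^n$ has probability $\pi_f(t)=\prod_j f_{t_j}$.

As in [4], mechanisms are direct and symmetric. Let $x_i(t)$ be the probability that the good goes to some agent reporting $i$, and $y_i(t)$ the probability that this happens without inspection. A *mechanism* is a pair $(x,y)$ with

$$0\le y_i(t)\le x_i(t),\qquad \sum_{i\in T}x_i(t)\le1,\qquad x_i(t)=0\ \text{ if } i \text{ does not occur in } t. \tag{1}$$

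It is executed by putting the reports in random order, drawing a type, and choosing uniformly among the agents who reported that type. Thus $(x,y)$ itself need not be invariant under permutations. An agent reporting $i$ receives the good with probability $A_f(i)$, and receives it uninspected with probability $S_f(i)$, where

$$nf_iA_f(i)=\sum_t\pi_f(t)x_i(t),\qquad nf_iS_f(i)=\sum_t\pi_f(t)y_i(t). \tag{2}$$

The principal's payoff under $f$ is

$$\Pi_f=n\sum_{i\in T}f_i\big[(i-K)A_f(i)+KS_f(i)\big].$$

Her problem, which is that of [4, Section 3] with the objective multiplied by $n$, is

$$v^*=\max_{x,y}\ \min_{f\in\mathcal P}\Pi_f\qquad\text{s.t. (1), (2) and }\ A_f(i)\ge S_f(j)\quad\forall i,j\in T,\ \forall f\in\mathcal P. \tag{3}$$

We call a mechanism *feasible* if it satisfies these incentive constraints, and *monotone* if every $A_f$ is nondecreasing. The program $OPTa$ of [4] is the relaxation of (3) in which $y$ is dropped and the $S_f(j)$ are free variables.

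In complexity statements, $n$ is given in unary, while $K$ and the probabilities are rationals given in binary. Hardness is with respect to polynomial-time Turing reductions.

### 2.1 Cut-off mechanisms

We first put the duality behind the single-prior solution [4,6,23] in a convenient form.

**Proposition 1.** *Let $f\in\mathcal P$, and let $\omega_i\ge0$ satisfy $\sum_i f_i\omega_i=K$. Every feasible solution of (3), or of $OPTa$, satisfies*

$$\Pi_f\le\sum_t\pi_f(t)\sum_{i\in T}(i+\omega_i-K)\,x_i(t).$$

*Equality holds if, for some $\varphi$, we have $S_f(j)=\varphi$ for all $j$ and $A_f(i)=\varphi$ whenever $\omega_i>0$.*

*Proof.* The incentive constraints give

$$K\sum_jf_jS_f(j)=\sum_{i,j}f_i\omega_if_jS_f(j)\le\sum_if_i\omega_iA_f(i),$$

with equality in the stated case. Substitute this in $\Pi_f$ and use (2). ■

Let $\nu_f$ be the unique solution of $\sum_if_i(\nu_f-i)^+=K$. Then $\nu_f\ge K+1$. Taking $\omega_i=(\nu_f-i)^+$ gives

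$$\Pi_f\le U_f:=\mathrm E_f\max\{t_1,\dots,t_n,\nu_f\}-K. \tag{4}$$

The *cut-off mechanism* with cut-off $\theta$ picks an agent uniformly at random. If all other reports are at most $\theta$, he receives the good uninspected. Otherwise a highest reporter receives the good and is inspected. An agent's chance of receiving the good uninspected does not depend on his own report, so this mechanism is feasible for every $\mathcal P$.

## 3. Optimal mechanism under second-order dominance

First-order dominance can be weakened in two ways. A prior $h$ dominates $g$ in the *increasing convex order* if $\sum_ih_i(i-z)^+\ge\sum_ig_i(i-z)^+$ for all real $z$. It dominates $g$ in the *increasing concave order*, the usual second-order stochastic dominance, if $\sum_{i\le z}H(i)\le\sum_{i\le z}G(i)$ for all $z\in T$.

### 3.1 The increasing convex order

The following result contains [4, Theorem 1]. For ambiguity sets given by a mean, the least element is a point mass, and that case is solved in [5,11].

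**Theorem 1.** *If every $f\in\mathcal P$ dominates $g\in\mathcal P$ in the increasing convex order, then the mechanism with cut-off $\nu_g$ is optimal and $v^*=U_g$.*

*Proof.* Put $\psi_f(z)=\sum_if_i\max\{i,z\}$. By assumption $\psi_f\ge\psi_g$. In particular,

$$\mu_f=\psi_f(0)\ge\psi_g(0)=\psi_g(\nu_g)-K.$$

Let $M$ be the highest type among the $n-1$ agents who were not picked. Given $M$, the expected payoff under $f$ is $\mu_f$ if $M\le\nu_g$, and $\psi_f(M)-K$ otherwise. In both cases it is at least $\psi_g(\max\{M,\nu_g\})-K$. Hence

$$\Pi_f\ge\mathrm E\max\{t_1,\dots,t_n,\nu_g\}-K,$$

where $t_1$ is drawn from $g$ and the other types from $f$. Since $\psi_f\ge\psi_g$, changing the distribution of the other types to $g$, one at a time, cannot increase the right-hand side. So $\Pi_f\ge U_g$ for all $f$, while $v^*\le U_g$ by (4). ■

Consider two priors and the signs of $g_i-h_i$ as $i$ increases. If there is at most one sign change, the priors are ordered by first-order dominance. If the signs are $+,-,+$, then $H-G$ is first nonpositive and then nonnegative. When also $\mu_g\ge\mu_h$, all the tail sums

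$$\sum_{i\ge z}\big(H(i)-G(i)\big)=\sum_i(g_i-h_i)(i-z)^+,\qquad z\in T,$$

are nonnegative, and Theorem 1 applies with $h$ as the least prior. Among pairs with at most two sign changes, this leaves only the pattern $+,-,+$ with $\mu_g<\mu_h$. We show next that this case is hard.

### 3.2 The increasing concave order

We reduce from the following problem.

> **Rank.** The input consists of an integer $q\ge2$ in unary, positive integers $(w_e)_{e\in E}$ with $k=|E|\ge2$, and an index $z\in E$. It is promised that $(z,\dots,z)$ is the only tuple in $E^q$ whose weights have product $w_z^q$. Find the number $N$ of tuples in $E^q$ whose product is less than $w_z^q$.

**Proposition 2.** *Let $u_1,\dots,u_l$ be positive integers, $Q>1$ a squarefree integer, and $q\ge2$. The number of tuples $(i_1,\dots,i_q)$ with $u_{i_1}\cdots u_{i_q}=Q$ is the difference of the answers to two instances of Rank with the same $q$ and with $k=l+1$. In particular, Rank is #P-hard.*

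*Proof.* Put $\Lambda=2q(Q+1)^q$. Take the weights $\Lambda u_1^q,\dots,\Lambda u_l^q$ and $w_z=\Lambda Q\pm1$, one instance for each sign. Consider a tuple with $j<q$ copies of $z$, and let $u$ be the product of the numbers $u_i$ over its other entries. Comparing its product with $w_z^q$ amounts to comparing the integer $u^q$ with $(Q\pm1/\Lambda)^{q-j}$.

The latter number differs from $Q^{q-j}$ by a nonzero amount of at most $1/2$, so the promise holds. The comparison depends on the sign exactly when $u^q=Q^{q-j}$. As $Q>1$ is squarefree, this means $j=0$ and $u=Q$. This proves the first assertion.

Given a graph on $2q$ vertices, assign distinct primes to the vertices and let $Q$ be their product. For each edge take the product of the primes at its ends. The number of $q$-tuples with product $Q$ is $q!$ times the number of perfect matchings, which is #P-hard to compute [22]. ■

**Theorem 2.** *Let $n$ and $m$ be part of the input. The following problems are #P-hard even when $K=1$, $\mathcal P=\{h,g\}$, $h$ dominates $g$ in the increasing concave order, and $g_i-h_i$ changes sign only twice.*

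*(i) Compute $v^*$, or the value of $OPTa$.*

*(ii) Given a profile with a unique highest report, distinguish the case in which every optimal mechanism gives the good to the highest reporter with probability $1$ from the case in which every optimal mechanism does so with probability less than $1/3$.*

*Both statements remain true if mechanisms are required to be monotone.*

By (ii), no randomized algorithm can execute an optimal mechanism on all instances in expected polynomial time unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

*Proof.* We shall build two priors that disagree about a single type $c$. Under $g$ the principal wants this type to beat all lower types, and under $h$ she does not. To balance the two payoffs she must sometimes refuse him, and she does so at the profiles that point most strongly to $h$. The number of refusals is chosen so that the last one falls at a prescribed rank.

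Take an instance of Rank and an integer $B\in\{1,\dots,k^q\}$. Put

$$n=q+1,\qquad m=k+4,\qquad r=m-2,\qquad c=m-1,$$

and identify $E$ with $\{2,\dots,k+1\}$. We call the types $1,\dots,r$ *low*, and those in $E$ *labels*. With $W=\max_ew_e$, define

$$\gamma=\frac1{10n2^n},\qquad \delta=\frac{\gamma}{n^34^nm^2},\qquad \eta=(4nkW)^{-2n},\qquad p=\frac{\delta^q}4,\qquad b=npB,$$

$$\alpha=\frac{(3/4+\gamma)^n-(3/4)^n}{(1/2+\gamma)^n+2^{-n}+b}. \tag{5}$$

The priors, together with two auxiliary numbers $\theta_h$ and $\theta_g$, are as follows.

| $f$ | $f_e\ (e\in E)$ | $f_c$ | $f_m$ | $F(r)$ | $\theta_f$ |
|---|---|---|---|---|---|
| $h$ | $\delta$ | $1/4$ | $1/4-\gamma$ | $1/2+\gamma$ | $c+\alpha$ |
| $g$ | $\delta\eta w_e$ | $1/4$ | $1/4$ | $1/2$ | $c-\alpha$ |

The remaining masses $f_1$ and $f_r$ are determined by the value of $F(r)$ and the equation

$$\sum_{i\le r}f_i(\theta_f-i)=1. \tag{6}$$

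All these numbers are rational and computable in polynomial time.

**Claim 1.** *We have $\gamma<\alpha\le1/20$, $h_1>0$, $g_1-h_1\ge\gamma/m$ and $1/4<g_r<h_r<2g_r$. Moreover, $h$ and $g$ satisfy the restrictions of the theorem.*

*Proof.* The numerator in (5) lies between $n\gamma(3/4)^{n-1}$ and $n\gamma$. Since $(1+2\gamma)^n\le2$ and $b\le n(k\delta)^q\le n\gamma\le2^{-n}$, the denominator lies between $2^{1-n}$ and $2^{2-n}$. This gives the bounds on $\alpha$.

Put $\sigma_f=\sum_{e\in E}f_e(r-e)$. Then $0<\sigma_g<\sigma_h\le k^2\delta\le\gamma\le1/240$, and (6) reads

$$(k+1)g_1=\frac{1+\alpha}2-\sigma_g,\qquad (k+1)h_1=\frac{1-\alpha}2-\gamma(1+\alpha)-\sigma_h.$$

Hence $h_1>0$ and $g_1-h_1\ge\gamma/m$. Also $g_1\le0.175$ because $k\ge2$. The labels have total mass at most $\gamma$ under either prior, so $g_r>0.3$ and $g_r<h_r<0.6$.

The difference $g_i-h_i$ is positive at $1$, negative on $2,\dots,r$, zero at $c$ and positive at $m$. Thus $G-H$ is nonincreasing on $1,\dots,c$, and its partial sums form a concave sequence starting from $0$. It suffices to check the sum up to $c$. By (6),

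$$\sum_{i\le r}F(i)=\sum_{i\le r}f_i(c-i)=1-(\theta_f-c)F(r).$$

Therefore $\sum_{i\le c}(G(i)-H(i))=\alpha(1+\gamma)-\gamma>0$. ■

Let $\mathcal C$ be the set of profiles whose highest report is $c$, and put $L(t)=\pi_g(t)/\pi_h(t)$. Call a profile *special* if it consists of one report $c$ and $q$ labels. Each tuple in $E^q$ gives $n$ special profiles. If the labels of a special profile $t$ have weight product $w(t)$, then

$$\pi_h(t)=p,\qquad L(t)=\eta^qw(t).$$

Any other profile in $\mathcal C$ has at most $q-1$ labels, and $g_i/h_i>1/2$ for $i\in\{1,r,c\}$. Its likelihood ratio therefore exceeds $2^{-n}\eta^{q-1}>\eta^qW^q$. So the special profiles have the smallest likelihood ratios in $\mathcal C$. Furthermore,

$$\sum_{t\text{ special}}L(t)\le n(k\eta W)^q<1. \tag{7}$$

Let $\tau$ be the $B$th smallest of the $k^q$ products, counted with multiplicity, and put $\lambda=\eta^q\tau$. Define $d^*$ on $\mathcal C$ by

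$$d^*(t)=\begin{cases}1&\text{if }L(t)<\lambda,\\ \rho&\text{if }L(t)=\lambda,\\ 0&\text{if }L(t)>\lambda,\end{cases}\qquad\text{where }\rho\text{ solves}\quad\sum_{t\in\mathcal C}(1+L(t))\,d^*(t)=nB. \tag{8}$$

The function $d^*$ vanishes outside the special profiles. At most $n(B-1)$ of them have $L<\lambda$, and at least $nB$ have $L\le\lambda$. By (7), it follows that $\rho\in(0,1)$.

For $d:\mathcal C\to[0,1]$ write $D_f(d)=\sum_{t\in\mathcal C}\pi_f(t)d(t)$, and put $D^*=D_g(d^*)$. Multiplying the equation in (8) by $p$ gives $b-D_h(d^*)=D^*$. Finally, put

$$\Pi_f^0=m-1-F(c)^n+(\theta_f-c)F(r)^n.$$

The choice (5) of $\alpha$ says precisely that $\Pi_g^0-\Pi_h^0=\alpha b$.

**Claim 2.** *Every feasible solution of (3), or of $OPTa$, has $\min\{\Pi_h,\Pi_g\}\le\Pi_g^0-\alpha D^*$. If equality holds, then $d=1-x_c$ agrees with $d^*$ at every $t\in\mathcal C$ with $L(t)\ne\lambda$, and has average $\rho$ over the other profiles of $\mathcal C$.*

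*Proof.* Apply Proposition 1 with $\omega_i=\theta_f-i$ for low $i$ and $\omega_c=\omega_m=0$. These weights are admissible by (6). The coefficient of $x_i(t)$ is then $\theta_f-1$ for low types, $c-1$ for type $c$, and $m-1$ for type $m$. Since $1<\theta_f<m$, the inner sum in Proposition 1 is at most

- $m-1$, if $t$ contains $m$;
- $c-1+(\theta_f-c)d(t)$, if $t\in\mathcal C$;
- $\theta_f-1$, if all reports are low.

Summing over $t$ gives $\Pi_f\le\Pi_f^0+(\theta_f-c)D_f(d)$, that is,

$$\Pi_h\le\Pi_g^0-\alpha\big(b-D_h(d)\big),\qquad \Pi_g\le\Pi_g^0-\alpha D_g(d). \tag{9}$$

As in the Neyman–Pearson lemma,

$$\lambda\big(b-D_h(d)\big)+D_g(d)=\lambda b+\sum_{t\in\mathcal C}\pi_h(t)\big(L(t)-\lambda\big)d(t)\ \ge\ (1+\lambda)D^*, \tag{10}$$

because the middle expression is minimized by $d^*$. So one of $b-D_h(d)$ and $D_g(d)$ is at least $D^*$, which gives the bound.

If the bound is attained, then both quantities are at most $D^*$ by (9). By (10) both equal $D^*$, and $d=d^*$ wherever $L\ne\lambda$. The equality $D_h(d)=D_h(d^*)$ then fixes the average of $d$ on the remaining profiles. ■

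It remains to make these refusals incentive compatible under both priors at no cost.

**Claim 3.** *A feasible monotone mechanism attains the bound of Claim 2.*

*Proof.* Start with the mechanism with cut-off $r$. If all reports are low, it sets $x_i=y_i$ equal to the fraction of reports that are $i$. If exactly one report $i$ is not low, it sets $x_i=1$ and $y_i=1/n$. Under $f$, all the $S_f(j)$, and the $A_f(i)$ of all low types, equal $F(r)^{n-1}/n$. We modify this mechanism in two steps, keeping $y_i=x_i$ for all low $i$.

*Step 1.* At each special profile put $x_c=1-d^*(t)$ and $y_c=x_c/n$. Share the remaining probability $d^*(t)$ equally among the other $q$ agents, without inspection.

Since $q\ge2$, an agent can be part of a special profile only if another agent reports a label. Hence each $A_f(i)$ and $S_f(i)$ changes by at most $\Delta=nk\delta$. Define

$$\varphi_f=\frac1{F(r)}\sum_{i\le r}f_iS_f(i),$$

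using the new values. Then $|S_f(i)-\varphi_f|\le2\Delta$ for all $i\in T$.

*Step 2.* For $i\ne r$ and $j\in\{1,r\}$ consider the profile $t^{ij}=(i,j,r,\dots,r)$. These ordered profiles are distinct. They contain $r$ because $n\ge3$, so they are not special.

At $t^{ij}$ add a number $\xi_{ij}$ to $y_i$. If $i$ is low, also add $\xi_{ij}$ to $x_i$ and subtract it from $x_r$ and $y_r$. Constraints (1) are preserved if $|\xi_{ij}|\le1/n$. By (2), for each $i\ne r$ the total change in $S_f(i)$ is

$$\frac{f_r^{\,n-2}}{n}\,(f_1\xi_{i1}+f_r\xi_{ir}).$$

We require this to equal $\varphi_f-S_f(i)$ for both $f=h$ and $f=g$. This gives two linear equations in $\xi_{i1}$ and $\xi_{ir}$. By Claim 1, the expressions $f_1\xi_{i1}+f_r\xi_{ir}$ must take values of size at most $2\Delta n4^{n-2}$, and the determinant satisfies

$$g_1h_r-h_1g_r\ge h_r(g_1-h_1)\ge\frac{\gamma}{4m}.$$

Cramer's rule gives a solution with

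$$|\xi_{ij}|\le\frac{\Delta nm4^n}{\gamma}=\frac{k}{nm}<\frac1n.$$

Now $S_f(i)=\varphi_f$ for all $i\ne r$. Step 2 preserves $\sum_{i\le r}f_iS_f(i)$, so $S_f(r)=\varphi_f$ as well. We have $A_f(i)=\varphi_f$ for low $i$, and $A_f(i)\ge S_f(i)=\varphi_f$ for $i\in\{c,m\}$. So the mechanism is feasible. It is monotone because $A_f(c)\le F(c)^{n-1}\le A_f(m)$.

Equality holds in Proposition 1. The good is always allocated, it goes to type $m$ whenever that type is present, and $x_c=1-d^*$ on $\mathcal C$. Hence both inequalities in (9) are equalities with $d=d^*$. ■

We have shown that $v^*=\Pi_g^0-\alpha D^*$. The same value is obtained in $OPTa$ and under the monotonicity requirement. Put $Y=D^*/p=\sum_tL(t)d^*(t)$. By (7) and (8),

$$0<Y\le n(k\eta W)^q<1,\qquad\sum_td^*(t)=nB-Y. \tag{11}$$

To prove (i), let $\Sigma_B$ be the sum of the $B$ smallest products. By (11),

$$Y/\eta^q=\sum_tw(t)d^*(t)=n\Sigma_B-\tau Y,\qquad 0<\tau Y/n\le(k\eta W^2)^q<1.$$

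Thus $\Sigma_B=\lceil Y/(n\eta^q)\rceil$, and $Y$ is computable from $v^*$. The $B$th smallest product is $\Sigma_B-\Sigma_{B-1}$, with $\Sigma_0=0$. It is less than $w_z^q$ exactly when $B\le N$. Binary search on $B$ finds $N$.

To prove (ii), consider the profile $(c,z,\dots,z)$ and apply Claim 2 to any optimal mechanism.

- If $B\le N$, then $\tau<w_z^q$ and the highest reporter wins with probability $1$.
- If $B\ge N+2$, then $\tau>w_z^q$ and he wins with probability $0$.
- If $B=N+1$, the profiles of $\mathcal C$ with $L=\lambda$ are the $n$ rearrangements of this one. By (11), $n\rho=n-Y$, so he wins with probability $1-\rho<1/n\le1/3$.

Binary search again finds $N$. ■

*Example 1.* Take $q=2$, $B=4$ and weights $(w_2,w_3,w_4)=(2,3,5)$. The construction has three agents and seven types, with $c=6$. The ordered products are $4,6,6,9,10,10,15,15,25$, so $\tau=9$. Under every optimal mechanism, an agent reporting $6$ wins for sure against the reports $(1,1)$. He never wins against $(2,2)$ or $(2,3)$. He wins for sure again against $(2,4)$. Thus a stronger competitor can raise his chance from zero to one, although the interim allocations may be chosen monotone.

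We turn to Border's theorem. Following [16], a *generalized Border theorem for two priors* assigns to each input $(n,h,g)$ a system of linear inequalities with three properties. Its solutions are exactly the pairs $(A_h,A_g)$ that arise from a common $x$ through (1) and (2). Each inequality has polynomial encoding length. Whether a given inequality belongs to the system can be decided in polynomial time. The system may be exponentially large, as Border's is.

**Corollary 1.** *There is no generalized Border theorem for two priors unless the polynomial hierarchy collapses.*

*Proof.* We argue as in [16, Theorem 3.3]. Given such a system, an NP oracle finds a violated inequality whenever there is one. The ellipsoid method [17] then solves $OPTa$ in polynomial time with an NP oracle. Theorem 2 gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$, and the hierarchy collapses by Toda's theorem [21]. ■

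For fixed $n$, the explicit linear program (3) is solved in time $\ell^{O(n)}$, where $\ell$ is the input length. The next result shows that the order of this exponent is optimal. We use the exponential time hypothesis in the following form, which is equivalent to the usual one by [18]: for some $s>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{sM})$.

**Corollary 2.** *Under the exponential time hypothesis there is $\epsilon_0>0$ such that, for every fixed $n\ge3$, the value $v^*$ for two priors cannot be computed in time $O(\ell^{\epsilon_0n})$.*

*Proof.* First reduce a formula to exact cover. The elements are the variables, the clauses and the occurrences of literals. For each variable and truth value, take the set consisting of the variable and the occurrences that this value falsifies. For each clause and each nonempty set of its occurrences, take that set together with the clause. There are $O(M)$ sets, and an exact cover exists if and only if the formula is satisfiable.

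Divide the sets into $q=n-1$ groups of nearly equal size. Assign distinct primes to the elements and to the groups, and let $Q$ be the product of all these primes. For each subfamily of a group, multiply the prime of the group by the primes of the elements of its members, with multiplicity. This gives $q2^{O(M/q)}$ integers, and some $q$ of them have product $Q$ exactly when there is an exact cover.

By Proposition 2 and the proof of Theorem 2(i), this is decided by polynomially many evaluations of $v^*$, with $n$ agents and input length $2^{O(M/q)}\mathrm{poly}(M)$. An algorithm with running time $O(\ell^{\epsilon_0n})$ would therefore decide satisfiability in time $2^{O(\epsilon_0M)}\mathrm{poly}(M)$. The constant in the exponent does not depend on $n$, since $n/q\le3/2$. A small $\epsilon_0$ contradicts the hypothesis. ■

## 4. The solution approach

### 4.1 One polymatroid for each likelihood ratio

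The hard instances have exponentially many distinct likelihood ratios. We now show that the problem is easy when there are few. Fix $g\in\mathcal P$ and put

$$L(t)=\big(\pi_f(t)/\pi_g(t)\big)_{f\in\mathcal P},\qquad\mathcal L=\{L(t):t\in T^n\}.$$

For $\lambda\in\mathcal L$ and $\mathcal S\subseteq T$, let $R_\lambda(\mathcal S)$ be the probability under $g$ that $L(t)=\lambda$ and some type in $\mathcal S$ occurs in $t$.

**Theorem 3.** *A family $(A_f,S_f)_{f\in\mathcal P}$ arises from a mechanism if and only if there are vectors $0\le Y^\lambda\le X^\lambda$ in $\mathbb R^T$, one pair for each $\lambda\in\mathcal L$, such that*

$$\sum_{i\in\mathcal S}X_i^\lambda\le R_\lambda(\mathcal S)\qquad\forall\mathcal S\subseteq T,\ \forall\lambda\in\mathcal L, \tag{12}$$

$$nf_iA_f(i)=\sum_\lambda\lambda_fX_i^\lambda,\qquad nf_iS_f(i)=\sum_\lambda\lambda_fY_i^\lambda\qquad\forall i\in T,\ \forall f\in\mathcal P. \tag{13}$$

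*An optimal mechanism, or an optimal monotone mechanism, can be computed in time polynomial in the input length and $|\mathcal L|$.*

*Proof.* Given a mechanism, let $X_i^\lambda$ and $Y_i^\lambda$ be the sums of $\pi_g(t)x_i(t)$ and $\pi_g(t)y_i(t)$ over the profiles with $L(t)=\lambda$. Then (12) follows from (1), and (13) from (2).

Conversely, $R_\lambda$ is a coverage function, so it is monotone and submodular. By Edmonds' theorem [14], each vertex of the polymatroid (12) is given by a list $i_1,\dots,i_j$ of distinct types. It is zero off the list, and its coordinate $i_a$ equals

$$R_\lambda(\{i_1,\dots,i_a\})-R_\lambda(\{i_1,\dots,i_{a-1}\}).$$

On the profiles with $L(t)=\lambda$, this vertex is produced by giving the good to the first listed type that is present. Hence $X^\lambda$ is produced by a lottery over at most $m+1$ lists. Skipping the inspection of a winner of type $i$ with probability $Y_i^\lambda/X_i^\lambda$ produces $Y^\lambda$.

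For the algorithm, note that $L(t)$ is a coordinatewise product of $n$ factors, one for each report. The products of the first $j$ factors take at most $|\mathcal L|$ values, since appending $n-j$ reports of type $1$ maps them injectively into $\mathcal L$. Thus $n$ convolutions compute $\mathcal L$. For any $\mathcal S$, they also compute the probability that $L(t)=\lambda$ and all reports lie outside $\mathcal S$, and hence $R_\lambda(\mathcal S)$.

Inequalities (12) can now be separated by submodular function minimization, and the remaining constraints are explicit. The ellipsoid method solves the resulting linear program and decomposes each $X^\lambda$ into vertices in polynomial time [17]. ■

For one prior, (12) is Border's system. For another example, let $\mathcal P$ be any finite set of discretized normal distributions, so that $f_i$ is proportional to $u_f^{\,i}v_f^{\,i^2}$ for positive rationals $u_f,v_f$. Then $L(t)$ depends only on $\sum_jt_j$ and $\sum_jt_j^2$. So $|\mathcal L|\le n^2m^3$, and the problem is solved exactly in polynomial time however many priors there are.

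### 4.2 Approximation with exact incentive compatibility

**Theorem 4.** *Let $\varepsilon\in(0,1)$ be rational.*

*(i) For fixed $|\mathcal P|$, a deterministic algorithm computes a feasible mechanism with worst-case payoff at least $(1-\varepsilon)v^*$, in time polynomial in the input length and $1/\varepsilon$.*

*(ii) For arbitrary $|\mathcal P|$, a single randomized algorithm executes a feasible mechanism with worst-case payoff at least $(1-\varepsilon)v^*$, in expected time polynomial in the input length and $1/\varepsilon$. Its random choices are part of the mechanism and are made after the reports are submitted.*

*Both statements also hold for monotone mechanisms, with $v^*$ replaced by the best value of a feasible monotone mechanism.*

*Proof.* The uniform lottery without inspection is feasible and monotone, and earns $\mu_f\ge1$. So an additive loss of $\varepsilon$ suffices. If $K\ge m$, then $\nu_f>m$ and $U_f=\mu_f$, and the lottery is optimal by (4). Assume therefore that $K<m$. Every realized payoff then lies in $[-m,m]$.

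Call the quantities $A_f(i)-S_f(j)$ the *slacks* of a mechanism. In the monotone case, include also the quantities $A_f(i+1)-A_f(i)$. Let $Z$ be the mechanism that picks an agent uniformly, gives him the good with probability $i/m$ if he reported $i$, and always inspects the winner. All slacks of $Z$ are at least $1/(nm)$. This gives the following repair rule.

> (∗) Let $\kappa\in[0,1]$. If all slacks of a mechanism are at least $-\kappa/(nm)$, then switching to $Z$ with probability $\kappa$ makes them nonnegative, and lowers each $\Pi_f$ by at most $2m\kappa$.

*Part (i).* Put $\zeta=\varepsilon/(24n^2m^2)$. For $f\in\mathcal P$, round $\max\{f_i,\zeta/m\}$ up to the nearest integer power of $1+\zeta$, and normalize to obtain a prior $f'$. The rounded masses sum to at most $(1+\zeta)^2$. Hence $f_i'\ge(1-2\zeta)f_i$, and $f$ and $f'$ are within $2\zeta$ in total variation.

The exponents are integers of size $O(\zeta^{-1}\log(m/\zeta))$, and $\pi_{f'}(t)$ depends only on the sum of the exponents of the reports. So the rounded instance has

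$$|\mathcal L|\le\big(O(n\zeta^{-1}\log(m/\zeta))\big)^{|\mathcal P|},$$

and Theorem 3 solves it in polynomial time.

For a fixed mechanism, passing between $f$ and $f'$ changes each slack by at most $4n\zeta$ and the payoff by at most $4mn\zeta$. By (∗) with $\kappa=4n^2m\zeta$, a feasible mechanism for either instance yields one for the other at a loss of at most

$$4mn\zeta+8n^2m^2\zeta\le\varepsilon/2.$$

Thus the rounded instance has value at least $v^*-\varepsilon/2$. Its optimal mechanism, once repaired, has value at least $v^*-\varepsilon$ in the original instance.

*Part (ii).* Put $\kappa=\varepsilon/(4m)$ and $C=nm^2/\kappa$, and fix $g\in\mathcal P$. Let $\mathcal F$ consist of the following linear functions of a mechanism: $\Pi_f$ for each $f\in\mathcal P$, and $\Pi_g+Cs$ for each slack $s$. An optimal mechanism has $\Phi\ge v^*$ for all $\Phi\in\mathcal F$.

Conversely, suppose that a mechanism has $\Phi\ge v^*-\varepsilon/2$ for all $\Phi\in\mathcal F$. Since $\Pi_g\le m$, its slacks are at least $-m/C=-\kappa/(nm)$. Rule (∗) then turns it into a feasible mechanism with value at least $v^*-\varepsilon$. We construct such a mechanism using two observations.

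First, by (2), any weighted average of the functions in $\mathcal F$ has the form

$$\sum_t\sum_i\big[u_i(t)x_i(t)+v_i(t)y_i(t)\big],$$

where $u_i(t)$ and $v_i(t)$ are explicit linear combinations of the numbers $\pi_f(t)$. It is maximized subject to (1) one profile at a time. Give the good to a type present in $t$ with the largest $u_i(t)+v_i(t)^+$, provided that this number is positive, and skip inspection exactly when $v_i(t)>0$. We call this mechanism the *best reply* to the weights. It can be evaluated at any profile in polynomial time, and it gives the weighted average a value of at least $v^*$.

Second, each $\Phi\in\mathcal F$ has an unbiased estimate of absolute value at most $m+C$, obtained by running the mechanism on three sampled profiles or fewer. For $\Pi_f$, draw all reports from $f$. For $A_f(i)$ or $S_f(i)$, fix the first report at $i$ and draw the others from $f$.

> **Algorithm 1** A mechanism for an arbitrary number of priors
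>
> **Initialize:** $\beta\leftarrow\varepsilon/(4(m+C))$ and $J\leftarrow\lceil\beta^{-2}\rceil\lceil\log_2|\mathcal F|\rceil$. Give each $\Phi\in\mathcal F$ weight $1$.
>
> **for** $j=1,\dots,J$ **do**
>
> - Let $p^j$ be the normalized weights and $M_j$ the best reply to them.
> - For each $\Phi\in\mathcal F$, draw a fresh estimate $\hat\Phi_j$ of $\Phi(M_j)$, and multiply the weight of $\Phi$ by $1-\beta\hat\Phi_j/(m+C)$.
>
> **end for**
>
> With probability $\kappa$, apply $Z$ to the actual reports. Otherwise apply $M_j$, with $j$ chosen uniformly from $\{1,\dots,J\}$.

The multiplicative weights bound [3, Theorem 2.1] applies to losses in $[-1,1]$ when $\beta\le1/2$. For every realization and every $\Phi\in\mathcal F$, it gives

$$\frac1J\sum_j\hat\Phi_j\ \ge\ \frac1J\sum_j\sum_{\Psi\in\mathcal F}p^j_\Psi\hat\Psi_j-(m+C)\Big(\beta+\frac{\ln|\mathcal F|}{\beta J}\Big).$$

The last term is at most $\varepsilon/2$. Given the earlier rounds, $\sum_\Psi p^j_\Psi\hat\Psi_j$ has expectation $\sum_\Psi p^j_\Psi\Psi(M_j)\ge v^*$. Taking expectations gives

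$$\frac1J\sum_j\mathrm E\,\Phi(M_j)\ge v^*-\varepsilon/2.$$

The loop does not use the actual reports. By linearity, the left-hand side is therefore the value of $\Phi$ for the mechanism that runs the loop and applies a uniformly chosen $M_j$. The last line of the algorithm is the repair (∗). The number of rounds and the encoding lengths of the weights are polynomial, and the rational probabilities can be sampled exactly in expected polynomial time. ■

## 5. Concluding remarks

We have studied how far the cut-off solution to allocation with costly inspection extends under ambiguity. It remains optimal whenever some prior is least in the increasing convex order. Under ordinary second-order dominance, two priors whose mass functions cross twice already make the problem #P-hard. Imposing monotone interim allocations does not help, and no Border-type description exists unless the polynomial hierarchy collapses.

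In the hard instances the optimum improves on a cut-off mechanism by an exponentially small amount. This is consistent with Theorem 4, which gives any inverse-polynomial accuracy at polynomial cost while keeping the incentive constraints exact.

Two questions remain open. We do not know whether a deterministic approximation scheme exists when the number of priors is part of the input. Also, the mechanism in Claim 3 balances incentives across profiles, so our reduction does not settle the complexity of the problem under ex post incentive constraints.
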